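# A Short Proof of Stability and Convergence for Predictive Coding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a neural network by letting its activities descend a sum of squared prediction errors. The main stability theorem of Mali, Salvatori, and Ororbia states that a zero-energy state of such a network is Lyapunov stable and attracts nearby trajectories. In this work, we derive that theorem from two elementary estimates: the prediction errors control the distance to equilibrium, and near equilibrium the update points inward. The proof needs no Hessian, compactness argument, or general stability theorem. It uses fewer hypotheses than the original statement and gives an explicit basin of attraction and exponential rate. We also obtain bounds under noise and, with a nondegeneracy assumption, for the weight updates. Finally, we show by example that convergence need not be global and that PC need not be faster than backpropagation (BP).

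## 1 Introduction

Deep networks are usually trained by backpropagation [1], which requires a coordinated backward sweep through the whole model. Predictive coding, first proposed as a model of visual cortex [2], replaces this sweep with a relaxation in which each layer communicates only with its neighbors [3]. The weights change once the relaxation has settled, so the method depends on its settling.

Several works bear on this question. Frieder and Lukasiewicz proved convergence for small weights and initializations, and showed that it can fail outside that regime [4]. Innocenti, Achour, and Buckley proved that the activity Hessian of a linear network is positive definite [5]. Goemaere et al. reparameterized PC by recovering the activities from the errors one layer at a time [6]. Forasassi, Qi, and Salvatori used the same triangular structure to factor and bound the Hessian of a nonlinear network at its forward pass [7].

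The theorem we consider is that of Mali, Salvatori, and Ororbia [8, Theorems 3.2 and 3.3], which asserts stability and convergence at a zero-energy state of a predictive coding network (PCN). Their proof shows that the energy decreases, and then takes for granted that the gradient vanishes nowhere else. That step requires an argument (Example 1). The shortest repair we know from existing results is to prove the Hessian positive definite as in [5, 7], and then invoke Lyapunov's linearization theorem. We avoid both by differentiating the squared distance to equilibrium. This yields the following:

- **A Direct Stability Proof:** We prove both theorems in full from the triangle inequality and one first-order Taylor estimate. Only the activation and its first derivative need to be Lipschitz.
- **Learning and Robustness Bounds:** The same estimates handle discrete steps and bounded noise. A separate argument treats perturbed weights.
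- **Limits of the Theory:** We give counterexamples to global convergence, to the speed comparison in [8, Theorem 3.4], and to the exponential convergence claimed in [8, Theorem 3.6].

Both estimates have precedents. The first is a quantitative, nonlinear form of the triangularity used in [6, 7]. The second is the tangential cone argument for nonlinear least squares, due to Hanke, Neubauer, and Scherzer [9] and used in continuous time by Tautenhahn [10]. Our observation is that, in a PCN, the first supplies the hypothesis of the second. We do not treat the quasi-Newton and target propagation claims of [8].

## 2 Background and Motivation

A PCN of depth $n\ge2$ has activity vectors $x_0,\dots,x_n$, weight matrices $W_1,\dots,W_n$, and an activation $f$ applied entrywise. The input $x_0=d$ and target $x_n=T$ are clamped, so the state is $x=(x_1,\dots,x_{n-1})$. The prediction errors and free energy are

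$$
\epsilon_l=x_l-f(W_lx_{l-1}),\qquad F=\tfrac12\|\epsilon\|^2=\tfrac12\sum_{l=1}^n\|\epsilon_l\|^2. \tag{1}
$$

Thus $F=L+\tilde E$, where $L=\frac12\|\epsilon_n\|^2$ is the output loss and the residual energy $\tilde E$ collects the other terms. The factor $\frac12$ only rescales time. Norms are Euclidean (Frobenius for weights), except for the operator norm $\|\cdot\|_{\rm op}$.

During *inference*, the weights are fixed and the hidden layers follow

$$
\dot x_l=-\nabla_{x_l}F=-\epsilon_l+W_{l+1}^\top\big(\epsilon_{l+1}\odot f'(W_{l+1}x_l)\big), \tag{2}
$$

where $\odot$ is the entrywise product. During *learning*, the state is taken at its inference equilibrium and the weights follow

$$
\dot W_l=-\nabla_{W_l}F=\big(\epsilon_l\odot f'(W_lx_{l-1})\big)x_{l-1}^\top. \tag{3}
$$

### 2.1 Dynamical Systems Background

We use the notions of [8, Definitions 2.1 and 2.3]. Both are local.

**Definition 2.1.** An equilibrium $x^*$ is *Lyapunov stable* if every neighborhood of $x^*$ contains the entire forward trajectory of all points sufficiently close to $x^*$.

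**Definition 2.2.** A system *converges to the fixed point* $x^*$ if $x(t)\to x^*$ for every initial state in some neighborhood of $x^*$.

## 3 Theoretical Results

Throughout, $f$ and $f'$ are Lipschitz with constants $K$ and $K'$. We set

$$
w=\max_l\|W_l\|_{\rm op},\qquad \kappa=Kw,\qquad C=\sum_{j=0}^{n-2}\kappa^j,\qquad \lambda=\frac1{2C^2},\qquad R=\frac1{K'w^2C},
$$

with $R=\infty$ when $K'w^2=0$. Our main result concerns inference (proof in Appendix A.1).

**Theorem 3.1.** *Consider a PCN with a state $x^*$ such that $F(x^*)=0$. Whenever $\|x-x^*\|<R$,*

$$
\langle x-x^*,\nabla F(x)\rangle\ \ge\ F(x)\ \ge\ \lambda\|x-x^*\|^2. \tag{4}
$$

*Every solution of (2) with $\|x(0)-x^*\|<R$ exists for all $t\ge0$ and satisfies*

$$
\|x(t)-x^*\|\le e^{-\lambda t}\|x(0)-x^*\|,\qquad \dot F\le-\lambda F. \tag{5}
$$

*In particular, $F$ is a strict Lyapunov function on this ball, $x^*$ is Lyapunov stable, and the system converges to $x^*$.*

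The right inequality in (4) says that a displacement cannot arise without a prediction error. The left inequality then says that the velocity $-\nabla F$ has a component toward $x^*$. All errors vanish at the limit, so the learning phase (3) fixes it too.

Theorem 3.1 contains [8, Theorems 3.2 and 3.3]. Those statements concern the state $x$ and assume that $L$ and $\tilde E$ are positive definite about $x^*$, which includes $F(x^*)=0$. We need neither their positivity elsewhere nor the conditions on $f''$ and $f'''$. Dropping positivity matters for deep networks: $L$ depends only on $x_{n-1}$, so it cannot be positive definite when there are two or more hidden layers.

Inequality (4) also covers the discrete updates used in practice.

**Corollary 3.2.** *In the setting of Theorem 3.1, let $\|x-x^*\|<R$ and $0<h\le\frac{1}{2(1+\kappa)^2}$. Then $x^+=x-h\nabla F(x)$ satisfies*

$$
\|x^+-x^*\|^2\le(1-h\lambda)\|x-x^*\|^2.
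$$

The discussion in [8] also interprets these theorems in terms of weights. Perturbed weights need not return to their original value, because zero-energy weights are usually not isolated. Under an additional condition on the output layer, they stay close and converge to a nearby solution.

**Theorem 3.3.** *Let $f\in C^2$ and $F(x^*,W^*)=0$. Suppose that $x^*_{n-1}\ne0$ and that no entry of $f'(W_n^*x_{n-1}^*)$ is zero. For $W$ near $W^*$, inference started near $x^*$ converges to an equilibrium $X(W)$. There are $A,\mu>0$ such that every solution of (3), with $x=X(W)$ and $\Delta W=W(0)-W^*$ sufficiently small, has a zero-energy limit $W^\infty$ and satisfies*

$$
\|W(t)-W^*\|\le A\|\Delta W\|,\qquad \|W(t)-W^\infty\|\le Ae^{-\mu t}\|\Delta W\|.
$$

This complements [8, Theorem 3.5], which is Lyapunov's classical theorem applied to a weight energy assumed to have an isolated zero.

### 3.1 Robustness Analysis

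The inward drift in (4) grows with the distance from equilibrium, so it absorbs small disturbances.

**Theorem 3.4.** *In the setting of Theorem 3.1, let $\dot x=-\nabla F(x)+\eta(t)$, where $\eta$ is continuous and $\|\eta(t)\|\le\delta<\lambda R$. If $\|x(0)-x^*\|<R$, then for all $t\ge0$,*

$$
\|x(t)-x^*\|\le e^{-\lambda t/2}\|x(0)-x^*\|+\delta/\lambda.
$$

For random noise, the conclusion holds on every sample path that meets the hypothesis.

## 4 Counterexamples

The following examples show why some broader claims cannot be added to these results. Each network has one scalar hidden unit, and each activation is Lipschitz together with its first three derivatives.

**Example 1.** *Convergence need not be global.* Take $d=T=0$, $W_1=W_2=1$, and $f(y)=6y/(1+y^2)$. Both $\tilde E=x^2/2$ and $L=f(x)^2/2$ vanish only at $0$. However,

$$
F'(x)=x\left(1+\frac{36(1-x^2)}{(1+x^2)^3}\right)
$$

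is negative at $\sqrt2$ and positive for large $x$. Hence there is another critical point, and a trajectory starting above $\sqrt2$ stays above it. Bad minima of PC energies were studied earlier in [11].

For a general energy, positive definiteness does not even give local convergence. The function $\int_0^x s^3\sin^2(1/s)\,ds$ is positive definite, yet its critical points accumulate at $0$. A proof must therefore use more than positivity and decrease of $F$.

**Example 2.** *PC can be slower than BP.* Take $f(y)=y$, $d=T=1$, and weights $(a,b)$, and put $r=ab-1$. Inference converges to $x=(a+b)/(1+b^2)$. Thus PC descends $r^2/(2(1+b^2))$, a special case of the formula in [12], while BP descends $r^2/2$. The residuals obey

$$
\text{BP: }\ \dot r=-(a^2+b^2)\,r,\qquad
\text{PC: }\ \dot r=-\left(\frac{a^2+b^2}{1+b^2}-\frac{abr}{(1+b^2)^2}\right)r.
$$

On a small ball about $(1,1)$, the first coefficient in parentheses exceeds $7/4$ and the second lies in $(3/4,5/4)$. Both flows have speed $O(|r|)$. From a common start close enough to $(1,1)$, with $r\ne0$, both therefore stay in the ball and converge to zeros of $r$.

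Integrating the speed shows that BP is within $O(e^{-7t/4})$ of its limit. Since $r$ is Lipschitz on the ball, the distance from PC to its limit is at least a positive multiple of $e^{-5t/4}$. So the speed claim of [8, Theorem 3.4] is false. If only $a$ is trained and $b=1$, the two flows share the limit $a=1$, with exact rates $1$ for BP and $1/2$ for PC.

**Example 3.** *Weights need not converge exponentially.* Let

$$
L(W)=\tilde E(W)=\tfrac12\big(\sqrt{1+W^2}-1\big)^2.
$$

These are the energies for $f(y)=2-\sqrt{1+y^2}$ with one shared weight and all activities held at $1$. They are convex and positive definite, and $|\tilde E'(W)|\le|W|$, as [8, Theorem 3.6] requires. For $W(0)>0$, however, the gradient flow satisfies $\dot W\ge-W^3$. Hence $W(t)\ge(W(0)^{-2}+2t)^{-1/2}$, and the listed conditions do not imply exponential convergence.

## 5 Conclusion

A zero-energy state of a PCN is stable because the prediction errors control the displacement and are nearly linear in it. These two facts give the stability and convergence theorem of [8] at every depth, with an explicit basin and rate. The guarantee is necessarily local, and it does not imply a speed advantage over BP.

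# Appendix

Section A.1 is the entire proof of the main theorem. The remaining sections prove the extensions.

## A Theorems on Stability

### A.1 Proof of Theorem 3.1

Write $u=x-x^*$, with $u_0=u_n=0$ at the clamped layers. Every error vanishes at $x^*$, so for $1\le l\le n$,

$$
\epsilon_l=u_l-\big[f(W_lx_{l-1})-f(W_lx^*_{l-1})\big]. \tag{6}
$$

**Step 1: The Errors Control the Distance.** By (6), $\|u_l\|\le\|\epsilon_l\|+\kappa\|u_{l-1}\|$. Iterating from $u_0=0$, and setting $\epsilon_k=0$ for $k\le0$, gives

$$
\|u_l\|\le\sum_{j=0}^{n-2}\kappa^j\|\epsilon_{l-j}\|\qquad(1\le l\le n-1).
$$

Each shifted sequence $(\|\epsilon_{l-j}\|)_l$ has Euclidean norm at most $\|\epsilon\|$. The triangle inequality yields $\|u\|\le C\|\epsilon\|$, which is $F\ge\lambda\|u\|^2$.

**Step 2: The Update Points Inward.** Let $\|u\|<R$. The derivative of $\epsilon_l$ at $x$ in the direction $u$ is

$$
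u_l-f'(W_lx_{l-1})\odot W_lu_{l-1}=:\epsilon_l+r_l.
$$

By (6), each entry of $r_l$ has the form $f(a)-f(a-v)-f'(a)v$, where $v$ is the corresponding entry of $W_lu_{l-1}$. This Taylor remainder has absolute value at most $K'v^2/2$. Summing over entries and layers, and using Step 1,

$$
\|r\|\le\tfrac12K'w^2\|u\|^2\le\tfrac12K'w^2C\|u\|\,\|\epsilon\|\le\tfrac12\|\epsilon\|.
$$

The chain rule now gives $\langle u,\nabla F\rangle=\langle\epsilon,\epsilon+r\rangle\ge\frac12\|\epsilon\|^2=F$, which proves (4).

**Step 3: Integration.** The vector field (2) is locally Lipschitz. As long as $\|u\|<R$, its solution satisfies

$$
\frac{d}{dt}\|u\|^2=-2\langle u,\nabla F\rangle\le-2\lambda\|u\|^2.
$$

The distance never increases, so the solution stays in the ball, exists for all time, and obeys $\|u(t)\|\le e^{-\lambda t}\|u(0)\|$. Finally, (4) gives $\|u\|^2\|\nabla F\|^2\ge F^2\ge\lambda\|u\|^2F$. Hence $\dot F=-\|\nabla F\|^2\le-\lambda F$, the case $u=0$ being trivial. ∎

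### A.2 Proof of Corollary 3.2

Since $|f'|\le K$, equation (2) gives $\|\nabla F\|\le(1+\kappa)\|\epsilon\|$. By (4),

$$
\|u-h\nabla F\|^2\le\|u\|^2-2hF+2h^2(1+\kappa)^2F\le\|u\|^2-hF\le(1-h\lambda)\|u\|^2.\qquad∎
$$

### A.3 Proof of Theorem 3.3

**Step 1: The Inference Equilibrium.** Take $\lambda$ at the weights $W^*$. By (4), $\nabla_x^2F(x^*,W^*)\succeq2\lambda I$. By continuity, there is $\rho>0$ such that $\nabla_x^2F\succeq\lambda I$ for $\|x-x^*\|\le3\rho$ and $W$ in a ball $U$ about $W^*$. After shrinking $U$, the implicit function theorem gives a $C^1$ map $X$ with

$$
X(W^*)=x^*,\qquad\nabla_xF(X(W),W)=0,\qquad\|X(W)-x^*\|\le\rho.
$$

Within distance $2\rho$ of $X(W)$, we have $\langle x-X(W),\nabla_xF\rangle\ge\lambda\|x-X(W)\|^2$. So inference started within $\rho$ of $x^*$ converges to $X(W)$.

Put $g(W)=\|\epsilon(X(W),W)\|$ and $G=g^2/2$. Since $\nabla_xF=0$ at $X(W)$, equation (3) reads $\dot W=-\nabla G$. Shrinking $U$ again, we have $g(W)\le M\|W-W^*\|$ for some constant $M$.

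**Step 2: The Gradient Controls the Errors.** At $X(W)$, equation (2) gives $\|\epsilon_l\|\le K\|W_{l+1}\|_{\rm op}\|\epsilon_{l+1}\|$. Hence $g\le D\|\epsilon_n\|$ on $U$ for some $D>0$. For $U$ small enough, the output-layer assumptions give $m>0$ such that

$$
\|\nabla G\|\ge\|\nabla_{W_n}F\|=\|\epsilon_n\odot f'(W_nx_{n-1})\|\,\|x_{n-1}\|\ge m\|\epsilon_n\|\ge cg,\qquad c=m/D.
$$

**Step 3: The Trajectory Is Short.** We finish with the classical argument of Polyak and Łojasiewicz [13, 14]. The flow is stationary where $g=0$. Elsewhere in $U$,

$$
\dot g=-\|\nabla G\|^2/g\le-c\|\dot W\|\le-c^2g.
$$

Thus, while the trajectory remains in $U$, we have $g(t)\le e^{-c^2t}g(0)$, and its length after time $t$ is at most $g(t)/c$. In particular, $\|W(t)-W^*\|\le(1+M/c)\|\Delta W\|$, so for small $\Delta W$ it stays in a closed ball inside $U$. It then exists for all time and has finite length, so it converges to a point $W^\infty$ with $g(W^\infty)=0$. Both bounds follow with $A=1+M/c$ and $\mu=c^2$. ∎

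## B Theorem on Robustness

### B.1 Proof of Theorem 3.4

While $\|u\|<R$, inequality (4) gives

$$
\frac{d}{dt}\|u\|^2\le-2\lambda\|u\|^2+2\delta\|u\|\le-\lambda\|u\|^2+\delta^2/\lambda.
$$

Integrating,

$$
\|u(t)\|^2\le e^{-\lambda t}\|u(0)\|^2+(1-e^{-\lambda t})(\delta/\lambda)^2.
$$

The right side is at most $\max\{\|u(0)\|,\delta/\lambda\}^2<R^2$, so the estimate holds for all time. Taking square roots gives the claim. ∎
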